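# Agreeable programs and consistent plans for discrete time optimal control problems without a turnpike

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete-time optimal control problem with a compact state space. We assume that total utility exceeds its linear trend by at most a constant, and that a weak controllability condition holds near the optimal recurrent states. Neither convexity nor a turnpike is assumed. The results concern initial states that admit a good program. We show that, when the horizon is uncertain, agreeable programs exist and do not depend on the probabilities assigned to the horizon, provided that the total variation of these weights tends to zero. The main result concerns generations that cannot commit their successors and discount by $\varphi(\varepsilon t)$, where $\varphi$ is nonincreasing, twice continuously differentiable and suitably integrable. If $\varphi$ is convex and $\varphi''>0$ near the origin, then the total utility lost for lack of commitment tends to zero with $\varepsilon$, uniformly over all pure subgame perfect equilibria. The same conclusion holds throughout the class of models with a unique maximizing measure if and only if $\varphi'(0)<0$.

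*2020 Mathematics Subject Classification.* 49J99, 90C39, 91A25, 91B62.

*Key words and phrases.* Agreeable program, consistent plan, good program, infinite horizon problem, turnpike, vanishing discount.

## 1. Introduction and the main results

Growth theory has several definitions of an optimal undiscounted program [3, 6, 8, 21]. That of Hammond and Mirrlees [8] asks for a program whose first steps are acceptable to every planner with a long horizon. Zaslavski [23] proved that the main definitions coincide for monotone models whose good programs converge to a steady state, which may lie on the boundary of the technology. Two questions remain. Can the planners agree when there is no turnpike? And will their program be carried out if each generation decides only for its own period? The second is the problem of consistent planning [7, 16, 18]. We study both for planners who are uncertain about the horizon.

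Let $X$ be a compact metric space and let $\Omega\subset X\times X$ be closed. We suppose that every $x\in X$ has a *successor*, that is, a point $y$ with $(x,y)\in\Omega$. Let $v:\Omega\to\mathbb R$ be bounded and upper semicontinuous. A *program* is a sequence $\mathbf x=\{x_t\}_{t=0}^\infty$ in which each term is a successor of the preceding one. Finite programs are defined likewise. Programs form a compact space under pointwise convergence, and $S\mathbf x=\{x_{t+1}\}_{t=0}^\infty$ denotes the shift.

For a fixed real number $\mu$ put
$$J_T(\mathbf x)=\sum_{t=0}^{T-1}\big(v(x_t,x_{t+1})-\mu\big),\qquad J_0=0 .$$
A program is *good* if $\{J_T(\mathbf x)\}$ is bounded. For $M>0$, let $X_M$ be the set of initial states of programs with $J_T\ge -M$ for all $T$.

A Borel probability measure $m$ on $\Omega$ is *maximizing* if its two marginals coincide and $\int v\,dm=\mu$. Functions on $X$ are integrated against the common marginal. Let $\mathcal M\subset X$ be the closure of the union of the supports of these marginals. The following assumptions hold throughout.

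**(B1)** There is $c>0$ such that $J_T(\mathbf x)\le c$ for all programs and all $T$. At least one program is good.

**(B2)** For each $z\in\mathcal M$ and $\eta>0$ there are a neighborhood $O$ of $z$ and an integer $k\ge0$ with the following property. If $x,y\in O$ and $\mathbf x$ is a program from $x$, then some program $\mathbf y$ from $y$ satisfies
$$J_{T+k}(\mathbf y)\ge J_T(\mathbf x)-\eta\quad\text{for all }T\ge0 .$$

We say that $\mathbf y$ *imitates* $\mathbf x$ with delay $k$.

In [23], $X\subset\mathbb R^n_+$ and there is a state $\bar x$ with the following properties.

- (A1) $(\bar x,\bar x)\in\Omega$, and it is a point of continuity of $v$.
- (A2) The bound in (B1) holds with $\mu=v(\bar x,\bar x)$.
- (A3) All good programs converge to $\bar x$.
- (A4) Whenever $(x,x')\in\Omega$ and $x\le y\in X$, some successor $y'$ of $y$ satisfies $v(y,y')\ge v(x,x')$ and $0\le y'-x'\le y-x$.
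- (A5) Given $\eta>0$, for all $x,y\in X$ close enough to $\bar x$, the state $x$ has a successor $y'\ge y$ with $\|y'-\bar x\|\le\eta$.

**Remark 1.1.** As verified in Section 2, (B1) and (B2) hold, with a suitable $\mu$, for each of these classes:

1. models satisfying (A1)–(A5), in which the maximizing measure is unique;
2. $\Omega=X\times X$ with any continuous $v$;
3. systems $x_{t+1}=g(x_t,a_t)$ with a fixed compact control set and continuous data, where $g$ is a contraction in $x$ and the utility is Hölder in $x$, uniformly in the control;
4. finite strongly connected graphs.

In the second class the maximizing measure is unique for a residual set of $v\in C(X\times X)$, by the convexity argument of Mañé [15].

A program $\mathbf x^*$ is *overtaking optimal* if $\limsup_T(J_T(\mathbf y)-J_T(\mathbf x^*))\le0$ for every program $\mathbf y$ from $x_0^*$. It is *weakly optimal* if this holds with $\liminf$. For $X\subset\mathbb R^n_+$, it is *locally maximal* if $J_T(\mathbf y)\le J_T(\mathbf x^*)$ whenever $y_0=x_0^*$ and $y_T\ge x_T^*$.

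To define agreeability, call a probability distribution $\pi=\{\pi_T\}_{T\ge1}$ with finite mean a *belief* about the horizon. With $\theta_t=\sum_{T>t}\pi_T$, put
$$U_\pi(\mathbf x)=\sum_{T\ge1}\pi_TJ_T(\mathbf x)=\sum_{t\ge0}\theta_t\big(v(x_t,x_{t+1})-\mu\big),\qquad \sigma(\pi,x)=\max_{x_0=x}U_\pi(\mathbf x).\tag{1.1}$$
Thus a belief is the same as a nonincreasing summable sequence of discount factors with $\theta_0=1$.

A program $\mathbf x^*$ is *agreeable along* a sequence of beliefs $\{\pi^i\}$ if, for every $T_0$, there are programs $\mathbf x^i$ that coincide with $\mathbf x^*$ up to time $T_0$ and satisfy $\sigma(\pi^i,x_0^*)-U_{\pi^i}(\mathbf x^i)\to0$. The notion of [8, 23] is the case where $\pi^i$ is the unit mass at $i$.

The following is contained in [23, Theorem 1.4].

**Theorem 1.1.** *Under (A1)–(A5), for a program starting in $\bigcup_MX_M$, these properties are equivalent: overtaking optimality; weak optimality; being good and locally maximal; agreeability in the sense of [8].*

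This fails without a turnpike. Let a state $o$ lead to either of two states $e,e'$, which then alternate. Let $v(x,y)=F(y)-F(x)$, where $F$ is the indicator of $e$. The two programs from $o$ have partial sums $1,0,1,\dots$ and $0,1,0,\dots$. Both are weakly optimal, and neither is overtaking optimal or agreeable in the sense of [8].

Uncertainty about the horizon restores agreement. Put
$$\operatorname{tv}(\pi)=\pi_1+\sum_{T\ge1}|\pi_{T+1}-\pi_T|,\qquad w(x)=\sup_{x_0=x}\ \liminf_{N\to\infty}\frac1N\sum_{T=1}^NJ_T(\mathbf x).\tag{1.2}$$
A sequence of beliefs is *diffuse* if $\operatorname{tv}(\pi^i)\to0$. A uniform distribution on $N$ consecutive dates has $\operatorname{tv}=2/N$. Geometric discounting, $\theta_t=\beta^t$, has $\operatorname{tv}=2(1-\beta)$.

**Theorem 1.2.** *Assume (B1) and (B2). For every $M>0$, $\sigma(\pi,x)\to w(x)$ as $\operatorname{tv}(\pi)\to0$, uniformly in $x\in X_M$.*

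**Theorem 1.3.** *Assume (B1) and (B2), and let $x\in\bigcup_MX_M$. For a program $\mathbf x^*$ from $x$ the following are equivalent:*

*(i) it is agreeable along every diffuse sequence;*

*(ii) it is agreeable along some diffuse sequence;*

*(iii) it is a limit of programs $\mathbf x^i$ from $x$ with $\sigma(\pi^i,x)-U_{\pi^i}(\mathbf x^i)\to0$, for some diffuse sequence;*

*(iv) $J_T(\mathbf x^*)+w(x_T^*)=w(x)$ for all $T$.*

*Such a program exists. If the maximizing measure is unique, these properties are equivalent to*

*(v) $\sigma(\pi,x)-U_\pi(\mathbf x^*)\to0$ as $\operatorname{tv}(\pi)\to0$.*

*Under (A1)–(A5) they are also equivalent to the properties in Theorem 1.1.*

We now remove commitment. Generation $t$ inherits $x_t$, chooses $x_{t+1}$, and evaluates the outcome by $U_\pi(S^t\mathbf x)$. A *history* is a finite program $H=(x_0,\dots,x_t)$, $t\ge 0$. A *plan* assigns to each history a successor of its last state. Let $\mathbf x^H$ be the program from $x_t$ that the plan generates after $H$. The plan is *consistent* for $\pi$ if
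$$U_\pi(\mathbf x^H)\ge U_\pi(x_t,\mathbf x^{Hy})\quad\text{for every }H\text{ and every successor }y\text{ of }x_t.\tag{1.3}$$
Here $Hy$ is $H$ followed by $y$, and $(x_t,\mathbf x^{Hy})$ is $\mathbf x^{Hy}$ preceded by $x_t$. Consistent plans are the pure subgame perfect equilibria of the game between generations, with arbitrary dependence on the past.

Consistent plans exist if $v$ is continuous and the set of successors depends lower semicontinuously on the state. We recall the argument of Harris [9] in Section 6. In the general case our results apply to whichever consistent plans exist.

A *discount function* is a nonincreasing $C^2$ function $\varphi:[0,\infty)\to[0,1]$ such that
$$\varphi(0)=1,\qquad\int_0^\infty\big(\varphi(s)+(1+s)|\varphi''(s)|\big)\,ds<\infty .$$
Let $\pi^\varepsilon$ be the belief with $\theta_t=\varphi(\varepsilon t)$. Our main result is the following.

**Theorem 1.4.** *Assume (B1) and (B2). Let $\varphi$ be a discount function, and suppose that one of the following holds:*

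*(a) $\varphi$ is convex and $\varphi''>0$ on some interval $(0,s_0)$;*

*(b) $\varphi'(0)<0$ and the maximizing measure is unique.*

*Then for all $M,\eta>0$ there is $\varepsilon_0>0$ with the following property. For every $\varepsilon<\varepsilon_0$, every plan consistent for $\pi^\varepsilon$, and every history $H$ ending at a state $x\in X_M$,*
$$U_{\pi^\varepsilon}(\mathbf x^H)\ge\sigma(\pi^\varepsilon,x)-\eta\qquad\text{and}\qquad|U_{\pi^\varepsilon}(\mathbf x^H)-w(x)|\le\eta .$$

The discount factors have a sum of order $1/\varepsilon$, and the estimate concerns total utility, without division by that sum. Condition (a) covers the hyperbolic functions $(1+s)^{-\alpha}$ with $\alpha>1$, finite mixtures of exponentials, and $\max\{1-s,0\}^3$.

**Corollary 1.5.** *Under the assumptions of Theorem 1.4, let $\mathbf x^\varepsilon$ be generated from $x\in X_M$ by a plan consistent for $\pi^\varepsilon$.*

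1. *Every limit point of $\mathbf x^\varepsilon$ as $\varepsilon\to0$ has properties (i)–(iv). If $X$ is finite, then $\mathbf x^\varepsilon$ itself has them for all small $\varepsilon$.*
2. *Assume (A1)–(A5). For every $\eta>0$ there are $N$ and $\varepsilon_0$, independent of $x\in X_M$ and of the plan, such that $\|x_t^\varepsilon-\bar x\|\le\eta$ for all $t\ge N$ and $\varepsilon<\varepsilon_0$.*

The conditions on beliefs and discount functions cannot be omitted.

**Theorem 1.6.** *Let $\varphi$ be a discount function. There are finite models satisfying (B1) and (B2), each with a state $x$, that have the following respective properties.*

1. *$\sigma(\pi,x)-w(x)=\operatorname{tv}(\pi)/2$ for every belief $\pi$.*
2. *(A1)–(A5) hold, and if $\varphi'(0)=0$, then for arbitrarily small $\varepsilon$ some consistent plan yields at most $\sigma(\pi^\varepsilon,x)-1$ from $x$.*
3. *If $\varphi'(0)<0$ and $\varphi''\le0$ on some interval $(0,s_0)$, then the conclusion of Theorem 1.4 fails.*

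Thus the diffuse sequences are exactly those along which the convergence in Theorem 1.2 holds in every model. Also, $\varphi'(0)<0$ is necessary and sufficient for the conclusion of Theorem 1.4 to hold in every model with a unique maximizing measure. For the class of all models we do not classify every $\varphi$.

For geometric discounting, $\Omega=X\times X$ and continuous $v$, the convergence in Theorem 1.2 is due to Davini, Fathi, Iturriaga and Zavidovique [4]. We use their idea of testing the limit against maximizing measures. For finite models the relation between discounted and Cesàro optimality is classical [2, 13, 19], and Cesàro values for systems with periodic optimal behavior are studied in [14]. Renault [17] used total variation as a measure of patience for average values. Programs defined by an identity such as (iv) are discussed in [22].

These works concern a single optimizer. With non-geometric discounting, equilibria can be highly indeterminate even in concave one-sector models [5, 10, 11]. Uniqueness and multiplicity are studied by Vieille and Weibull [20]. The study of the worst equilibrium, with which our proof of Theorem 1.4 begins, is a standard device [1]. We know of no earlier result that identifies the limit of all equilibrium payoffs in a general dynamic model.

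## 2. Auxiliary results

Subtracting a constant from $v$, we assume that $\mu=0$. By (B1),
$$J_{t+T}(\mathbf x)=J_t(\mathbf x)+J_T(S^t\mathbf x)\le J_t(\mathbf x)+c.\tag{2.1}$$
Hence a program is good unless $J_T\to-\infty$. It also follows that $-\infty\le w\le c$ and
$$w(x)=\sup\{v(x,y)+w(y):(x,y)\in\Omega\},\tag{2.2}$$
$$X_M\subset\{w\ge-M\},\qquad\{w>-M\}\subset X_{M+c}.\tag{2.3}$$
Each $X_M$ is closed, by compactness and upper semicontinuity.

**Lemma 2.1.** *Every probability measure $m$ on $\Omega$ with equal marginals satisfies $\int v\,dm\le0$. At each point of $\mathcal M$, the function $w$ is continuous and at least $-c$. If $m$ is maximizing, then $\int w\,dm\ge0$.*

*Proof.* Consider the stationary Markov chain whose consecutive pairs have law $m$. The function $g(\mathbf x)=\sup_{T\ge0}J_T(\mathbf x)$ takes values in $[0,c]$ and satisfies $g(\mathbf x)\ge v(x_0,x_1)+g(S\mathbf x)$. Integration gives $\int v\,dm\le0$. If $m$ is maximizing, equality holds almost surely, so that
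$$J_T(\mathbf x)=g(\mathbf x)-g(S^T\mathbf x)\ge-c\quad\text{for all }T,\text{ almost surely}.\tag{2.4}$$
Hence $\mathcal M\subset X_c$. In the notation of (B2), $w(y)\ge w(x)-\eta$ for all $x,y\in O$, which gives the continuity.

By (2.4) and Birkhoff's theorem, the Cesàro means of $J_T$ converge almost surely to a function of mean zero. That function is at most $w(x_0)$. ∎

*Verification of Remark 1.1.* Under (A1)–(A5), the constant program $\bar x$ is good. By (2.4) and (A3), the only maximizing measure is the unit mass at $(\bar x,\bar x)$. For $x,y$ near $\bar x$, (A1) and (A5) give a step from $y$ to some $y'\ge x$ with utility at least $-\eta$. Repeated use of (A4) then gives (B2) with $k=1$.

In the other three classes, (B2) holds with $k=0$: respectively, change only the initial state, use the same controls, or take $O=\{z\}$. In each of them, the optimal $T$-period values of any two states differ by at most a constant $c$. Their maximum is subadditive in $T$ and their minimum is superadditive. Hence all of them lie within $c$ of $T\mu$ for some $\mu$ (cf. [12]). By (2.1), a limit point of optimal $T$-period programs is good. ∎

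We use the method of value losses [3]. Since $w$ may equal $-\infty$, we first truncate it. Fix $M>0$ and $K>M+4c+7$, and put
$$u(x)=\sup\{J_T(\mathbf x):T\ge0,\ x_0=x\}\in[0,c],\qquad\bar w=\max\{w,u-K\},\qquad Y=\{w>u-K\}.$$
Then $-K\le\bar w\le c$, and $\bar w=w$ on $Y$. The set $Y$ contains $X_M$ and $\{w\ge-3c-7\}$. In particular it contains a neighborhood of $\mathcal M$.

Since $u(x)\ge v(x,y)+u(y)$ on $\Omega$, (2.2) shows that the bounded function
$$\ell(x,y)=\bar w(x)-v(x,y)-\bar w(y)$$
is nonnegative. Along a program write $\ell_t=\ell(x_t,x_{t+1})$ and $L_T=\sum_{t<T}\ell_t$. Define
$$r_T(\mathbf x)=\bar w(x_0)-J_T(\mathbf x)=\bar w(x_T)+L_T,$$
$$D_\pi(\mathbf x)=\bar w(x_0)-U_\pi(\mathbf x)=\sum_{T\ge1}\pi_Tr_T=\sum_{T\ge1}\pi_T\bar w(x_T)+\sum_{t\ge0}\theta_t\ell_t.\tag{2.5}$$
Note that $r_{k+T}(\mathbf x)=L_k+r_T(S^k\mathbf x)$. Since $J_T+u(x_T)\le u(x_0)$, we also have
$$x_0\in Y,\quad L_T<w(x_0)-u(x_0)+K\quad\Longrightarrow\quad x_T\in Y.\tag{2.6}$$

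**Lemma 2.2.** *Suppose that finite programs of lengths $T_i\to\infty$ satisfy $L_{T_i}/T_i\to0$. Then the fraction of time they spend in any neighborhood of $\mathcal M$ tends to $1$. Along a subsequence, their time averages of $\bar w$ tend to $\int w\,dm$ for some maximizing $m$.*

*In particular, for every neighborhood $O$ of $\mathcal M$ there is $N=N(O)$ such that $L_N\le1$ implies $x_t\in O$ for some $t\in\{1,\dots,N\}$.*

*Proof.* Any weak limit $m$ of the empirical measures of the pairs $(x_t,x_{t+1})$ has equal marginals. Since $J_{T_i}/T_i\to0$ and $v$ is upper semicontinuous, $\int v\,dm\ge0$. So $m$ is maximizing. The assertions follow because its marginal is supported in $\mathcal M$, and $\bar w$ is bounded and continuous at every point of $\mathcal M$. ∎

**Lemma 2.3.** *For every $\eta>0$ there is $C$ such that, for all programs, all $T$ and all beliefs $\pi$,*
$$\sum_{t=1}^T\bar w(x_t)\ge-\eta T-C(1+L_T),\tag{2.7}$$
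$$\sum_{t\ge1}\pi_t\bar w(x_t)\ge-\eta-C\operatorname{tv}(\pi)-C\sum_{t\ge1}\pi_t\ell_{t-1}.\tag{2.8}$$
*If the maximizing measure $m$ is unique, then $\int w\,dm=0$, and $C$ can be chosen so that both inequalities also hold for $-\bar w$.*

*Proof.* Suppose that (2.7) fails for $C=i$ and a program of length $T_i$, for each $i$. Then $i(1+L_{T_i})\le KT_i$. Lemma 2.2 gives a maximizing measure with $\int w\,dm\le-\eta$, contrary to Lemma 2.1.

For $\alpha>0$, the set $\{t:\pi_t>\alpha\}$ is a finite union of maximal intervals. The integral over $\alpha$ of their number is $\operatorname{tv}(\pi)/2$. Applying (2.7) on each interval and integrating over $\alpha$ gives (2.8).

Now let $m$ be unique. For any $\eta>0$, the definition of $w$ gives a program from a point of $\mathcal M$ whose Cesàro means of $r_T$ have upper limit at most $\eta$. Its losses $L_T$ are bounded, so Lemma 2.2 gives $\int w\,dm\le\eta$. Thus $\int w\,dm=0$, and the preceding proof applies to $-\bar w$. ∎

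For the rest of this section and in Section 3, $o(1)$ tends to zero with $\operatorname{tv}(\pi)$, uniformly over programs. Fix $k\geq 0$. Since $\pi_T\le\operatorname{tv}(\pi)$, we have $\theta_k=1-o(1)$. The belief $\pi^{(k)}_T=\pi_{k+T}/\theta_k$ satisfies $\operatorname{tv}(\pi^{(k)})\le\operatorname{tv}(\pi)/\theta_k$, and
$$D_\pi(\mathbf x)=o(1)+\theta_k\sum_{T\ge1}\pi^{(k)}_Tr_{k+T}(\mathbf x)=o(1)+\theta_k\big(L_k+D_{\pi^{(k)}}(S^k\mathbf x)\big).\tag{2.9}$$

**Lemma 2.4.** *For each fixed $k\ge0$, $D_\pi(\mathbf x)\ge L_k-o(1)$.*

*Proof.* By (2.9), it suffices to treat $k=0$. From (2.5) and (2.8),
$$D_\pi\ge-\eta-C\operatorname{tv}(\pi)+\sum_{t\ge1}(\theta_{t-1}-C\pi_t)\ell_{t-1}.$$
If $t$ is the first index with a negative coefficient, then $\sum_{T\ge t}\pi_T=\theta_{t-1}<C\operatorname{tv}(\pi)$. So the last sum is at least $-C^2\operatorname{tv}(\pi)\sup\ell$. Since $\eta$ is arbitrary, the lemma follows. ∎

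## 3. Proofs of Theorems 1.2 and 1.3

**Lemma 3.1.** *For every $\eta>0$ there is $\delta>0$ such that, if $x\in Y$ and $\operatorname{tv}(\pi)\le\delta$, some program $\mathbf z$ from $x$ stays in $Y$ and has $D_\pi(\mathbf z)\le\eta$.*

*Proof.* We take $\eta<1$ and obtain the bound $10\eta$. Cover $\mathcal M$ by open sets $O_1,\dots,O_d$ given by (B2) for points $a_j\in\mathcal M$, with delays $k_j$. On $O_j$ the oscillation of $w$ is at most $\eta$ and $w\ge-c-1$. Hence $O_j\subset Y$, and imitation within $O_j$ gives
$$r_{T+k_j}(\mathbf y)\le r_T(\mathbf x)+2\eta,\qquad T\ge0.\tag{3.1}$$

Choose a program $\mathbf x^j$ from $a_j$ whose Cesàro means of $r_T$ have upper limit at most $\eta/d$. Its total loss $L_\infty$ is finite. By (2.7), the Cesàro means of $\bar w(x^j_T)$ have nonnegative lower limit. Hence their upper limit and $L_\infty$ are both at most $\eta/d$. By Lemma 2.2, there is $j'$ such that $E_j=\{s:x_s^j\in O_{j'}\}$ has upper density at least $1/d$.

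For any belief $\rho$,
$$D_\rho(S^s\mathbf x^j)\le\sum_T\rho_T\bar w(x^j_{s+T})+L_\infty-L_s .$$
So the Cesàro means in $s$ of the left side have upper limit at most $\eta/d$. If $\operatorname{tv}(\rho)$ is small, each term is at least $-\eta/d$ by Lemma 2.4. Therefore
$$D_\rho(S^s\mathbf x^j)\le3\eta\quad\text{for some }s\in E_j.\tag{3.2}$$

Let $x\in Y$ and $N=N(\bigcup_jO_j)$. By (2.2) and (2.6), there is a finite program $z_0=x,\dots,z_N$ in $Y$ with $L_N\le\eta$. Stop it at a time $t_0\le N$ at which $z_{t_0}\in O_j$ for some $j$.

For $s\in E_j$, let $\mathbf y$ follow $\mathbf x^j$ until time $\min E_j$ and then imitate $S^s\mathbf x^j$. Continue $z_0,\dots,z_{t_0}$ by imitating $\mathbf y$. Put $k=t_0+k_j+\min E_j+k_{j'}$. By (3.1), the resulting program satisfies
$$r_{k+T}(\mathbf z)\le r_T(S^s\mathbf x^j)+6\eta,\qquad T\ge0 .$$
The number $k$ does not depend on $s$ and is bounded independently of $x$. Choose $s$ by (3.2) with $\rho=\pi^{(k)}$. Then (2.9) gives $D_\pi(\mathbf z)\le9\eta+o(1)$.

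It remains to check that $\mathbf z$ stays in $Y$. We have $r_T(S^s\mathbf x^j)\le c+\eta$, so $r_T(S^{t_0}\mathbf z)\le c+6$ for large $T$. For these $T$, $J_T(S^{t_0}\mathbf z)\ge-2c-7$. By (2.1), $w(z_t)\ge-3c-7$ for all $t\ge t_0$, and so $z_t\in Y$. ∎

*Proof of Theorem 1.2.* On $Y\supset X_M$ we have $w(x)-\sigma(\pi,x)=\min_{x_0=x}D_\pi(\mathbf x)$. Apply Lemmas 2.4 and 3.1. ∎

*Proof of Theorem 1.3.* Each $\sigma(\pi,\cdot)$ is upper semicontinuous. By Theorem 1.2, $w$ is upper semicontinuous on every $X_M$, and hence on $X$ by (2.3). The supremum in (2.2) is therefore attained, which gives a program with property (iv).

Choose $M$ with $x\in X_M$. By (2.6) and $\bar w\ge w$, property (iv) is equivalent to $L_T=0$ for all $T$, and such a program stays in $Y$.

Property (i) implies (ii), and (ii) implies (iii) by a diagonal argument.

Assume (iii). By Theorem 1.2, $D_{\pi^i}(\mathbf x^i)\to0$. By Lemma 2.4, $L_T(\mathbf x^i)\to0$ for each $T$. In view of (2.6), $J_T(\mathbf x^i)+w(x^i_T)\to w(x)$. Upper semicontinuity gives $J_T(\mathbf x^*)+w(x_T^*)\ge w(x)$, and (2.2) gives the reverse inequality. Thus (iv) holds.

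Assume (iv) and fix $k$. Continue $x_0^*,\dots,x_k^*$ by the program of Lemma 3.1 for the belief $\pi^{(k)}$. By (2.9), the resulting program has $D_\pi\le o(1)$. With Theorem 1.2, this proves (i).

Property (v) always implies (i). If the maximizing measure is unique and (iv) holds, then (2.5) and (2.8) for $-\bar w$ give $D_\pi(\mathbf x^*)\le o(1)$. This is (v).

Finally, assume (A1)–(A5). Then $w$ is continuous at $\bar x$ and $w(\bar x)=0$. Along a good program from $x$, the sequence $J_T+w(x_T)$ is nonincreasing and $w(x_T)\to0$. So $J_T$ has a limit which is at most $w(x)$, with equality exactly when (iv) holds. Along all other programs, $J_T\to-\infty$. Since programs with property (iv) exist, they are exactly the overtaking optimal ones. ∎

## 4. Proof of Theorem 1.4

Write $\pi=\pi^\varepsilon$ and $D=D_\pi$. Put
$$p=-\varphi',\qquad I_T=(\varepsilon(T-1),\varepsilon T],\qquad q_\varepsilon(s)=\frac1\varepsilon\int_s^{s+\varepsilon}\varphi'' .$$
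Then $p(s)=\int_s^\infty\varphi''$ is bounded, and
$$\pi_T=\int_{I_T}p,\qquad\pi_T-\pi_{T+1}=\varepsilon\int_{I_T}q_\varepsilon .$$
In particular, $\operatorname{tv}(\pi)=O(\varepsilon)$.

Let $\mathcal L=L^1((0,\infty),(1+s)\,ds)$. Both $p$ and $\varphi''$ belong to $\mathcal L$. Translations are continuous in $\mathcal L$, so $q_\varepsilon\to\varphi''$ in $\mathcal L$.

The effect of postponing a program by one period is measured by
$$Q(\mathbf x)=\frac1\varepsilon\sum_{T\ge1}(\pi_T-\pi_{T+1})\,r_T(\mathbf x).$$
Indeed, $r_{T+1}(x,\mathbf y)=\ell(x,y_0)+r_T(\mathbf y)$ for $T\ge0$, and therefore
$$D(x,\mathbf y)=\ell(x,y_0)+\pi_1\bar w(y_0)+D(\mathbf y)-\varepsilon Q(\mathbf y).\tag{4.1}$$
The next lemma shows that postponement improves a program that is nearly the worst among its own tails.

**Lemma 4.1.** *Assume (a) or (b). For every $a>0$ there is $b\in(0,1)$ with the following property. Let $\varepsilon<b$ and $\Delta\ge a$. Let $\mathbf x$ be a program from a point of $Y$ such that $D(S^t\mathbf x)\le\Delta$ whenever $x_t\in Y$. Then*
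$$Q(\mathbf x)\ge b\Delta-\frac1b\big(\Delta-D(\mathbf x)\big).\tag{4.2}$$

*Proof.* Suppose that for each $i\ge2$ the assertion fails with $b=1/i$, for some $\varepsilon_i$, $\Delta_i$ and $\mathbf x^i$. We take $i$ large and often omit it.

*Step 1: a bound on the losses.* Let $N=N(Y)$. Choose $s_*>0$ with $\varphi(s_*)\ge1/2$, and put $h=\lfloor s_*/(2\varepsilon)\rfloor$. If $x_t\in Y$, then (2.5) gives
$$L_{t+2h}-L_t\le2(\Delta+K)\le C_1\Delta,\qquad C_1=2+2K/a .$$

Suppose first that $C_1\Delta\le\lfloor h/N\rfloor$. Then some block of $N$ steps in $[t+h,t+2h]$ has loss at most $1$, so the program visits $Y$ in that interval. Induction gives $L_T\le C_1\Delta(1+T/h)$.

In the opposite case $\varepsilon\Delta$ is bounded away from zero, and we use $L_T\le T\sup\ell$. In both cases
$$L_T\le C_2\Delta(1+\varepsilon T),\tag{4.3}$$
with $C_2$ independent of $i$ and $T$.

*Step 2: passage to the limit.* For $s\in I_T$ put
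$$\Lambda_i(s)=L_T/\Delta,\qquad W_i(s)=\bar w(x_T)/\Delta,\qquad R_i=\Lambda_i+W_i .$$
We have $|W_i|\le K/a$. By (4.3) and Helly's theorem, we may assume that $\Lambda_i\to\Lambda$ pointwise, where $\Lambda\ge0$ is nondecreasing, and that $W_i\to W$ weakly-star in $L^\infty$. Put $R=\Lambda+W$. The functions $R_i(s)/(1+s)$ are uniformly bounded, so $\int g_iR_i\to\int gR$ whenever $g_i\to g$ in $\mathcal L$.

Now $D/\Delta=\int pR_i\le1$, and $Q/\Delta=\int q_\varepsilon R_i$ is bounded. The failure of (4.2) reads $Q/\Delta<1/i-i(1-D/\Delta)$. Hence $D/\Delta\to1$, and
$$\int_0^\infty pR=1,\qquad\int_0^\infty\varphi''R\le0.\tag{4.4}$$
Since $D=O(1/\varepsilon)$ by (2.5), the numbers $\varepsilon_i\Delta_i$ are bounded.

Let $0<s_1<s_2$. Apply (2.7) between the times $\lceil s_1/\varepsilon\rceil$ and $\lceil s_2/\varepsilon\rceil$, and multiply by $\varepsilon/\Delta$. By (4.3), the term containing $C$ tends to zero. We obtain $\int_{s_1}^{s_2}W\ge-\eta(s_2-s_1)/a$ for every $\eta>0$. Thus $W\ge0$ almost everywhere. In case (b), the same argument for $-\bar w$ gives $W=0$.

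*Step 3: comparison with a later generation.* Let $\tau$ be the largest nonnegative number such that $R=0$ almost everywhere on $(0,\tau)$. It is finite by (4.4). We claim that
$$\int_\tau^\infty p(s-\tau)R(s)\,ds\le1=\int_\tau^\infty p(s)R(s)\,ds.\tag{4.5}$$
This is clear if $\tau=0$. Otherwise take $0<\tau'<\tau$. Since $W\ge0$ and $\Lambda$ is monotone, $\Lambda(\tau')=0$. For $T_i=\lceil\tau'/\varepsilon_i\rceil$, this means that $L_{T_i}=o(\Delta_i)$, and hence $L_{T_i}=o(1/\varepsilon_i)$.

Let $t_i$ be the last time, not after $T_i$, at which $\mathbf x^i$ is in $Y$. Lemma 2.2 gives $T_i-t_i\le N(L_{T_i}+1)$, so $\varepsilon_it_i\to\tau'$. By hypothesis,
$$1\ge\frac{D(S^{t_i}\mathbf x^i)}{\Delta_i}=\int_{\varepsilon_it_i}^\infty p(s-\varepsilon_it_i)R_i(s)\,ds-\frac{L_{t_i}}{\Delta_i}.$$
Letting $i\to\infty$ and then $\tau'\to\tau$ proves (4.5).

*Step 4: the contradiction.* In case (a), $\varphi''R\ge0$, so (4.4) gives $\tau\ge s_0$. For $s>\tau$ we have $p(s-\tau)\ge p(s)$, and the inequality is strict when $s<\tau+s_0$. By (4.5), $R=0$ almost everywhere on $(\tau,\tau+s_0)$. This contradicts the choice of $\tau$.

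In case (b), $R=\Lambda$. So $R(s)=\lambda([0,s])$ almost everywhere, for a nonnegative measure $\lambda$ supported in $[\tau,\infty)$. By Fubini's theorem, (4.4) and (4.5) give
$$\int p\,d\lambda\le0,\qquad\int\big(\varphi(s-\tau)-\varphi(s)\big)\,d\lambda(s)\le0 .$$
Choose $s_0>0$ with $p>0$ on $[0,s_0]$. The first inequality gives $\tau\ge s_0$. The second integrand is then nonnegative, and it is positive on $[\tau,\tau+s_0)$. So $\lambda$ vanishes on that interval, which again contradicts the choice of $\tau$. ∎

*Completion of the proof.* Fix $a>0$ and take $b$ from Lemma 4.1. Let $\varepsilon<b$, and consider a plan consistent for $\pi^\varepsilon$. For histories ending in $Y$, put
$$\Delta=\sup_HD(\mathbf x^H),\qquad G(H)=\Delta-D(\mathbf x^H).$$
Then $\Delta$ is finite, $G\ge0$ and $\inf G=0$. We show that $\Delta<a$ once $\varepsilon$ is below a threshold independent of the plan.

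Suppose that $\Delta\ge a$. Every tail of $\mathbf x^H$ has the form $\mathbf x^{H'}$, so Lemma 4.1 applies to $\mathbf x^H$ for each history ending in $Y$. Let $H$ end at $x\in Y$, and let $y\in Y$ be a successor of $x$. By (1.3), $D(\mathbf x^H)\le D(x,\mathbf x^{Hy})$. Together with (4.1) and (4.2), this gives
$$G(H)\ge\beta\,G(Hy)+\varepsilon b\Delta-\ell(x,y)-\pi_1\bar w(y),\qquad\beta=1-\varepsilon/b.\tag{4.6}$$

This is a Bellman inequality with geometric discounting. Iterating it along any program $\mathbf z$ from $x$ that stays in $Y$, we obtain
$$G(H)\ge b^2\Delta-A-\frac{b\pi_1}{\varepsilon}B,\tag{4.7}$$
where
$$A=\sum_{t\ge0}\beta^t\ell(z_t,z_{t+1})\ge0,\qquad B=(1-\beta)\sum_{t\ge0}\beta^t\bar w(z_{t+1}).$$
Here $A+B=D_\gamma(\mathbf z)$ for the belief $\gamma_T=(1-\beta)\beta^{T-1}$, and $\operatorname{tv}(\gamma)=2\varepsilon/b$.

Choose $\kappa>0$ with $(6+\sup p)\kappa<b^2a$. For small $\varepsilon$, Lemma 3.1 provides such a program $\mathbf z$ with $A+B\le\kappa$, for every $x\in Y$. Also, by (2.8), for small $\varepsilon$,
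$$B\ge-\kappa-C(1-\beta)(2+A)\ge-2\kappa-A/2 .$$
Hence $A\le6\kappa$ and $B\le\kappa$. Since $0\le\pi_1\le\varepsilon\sup p$, (4.7) gives
$$G(H)\ge b^2a-(6+\sup p)\kappa>0$$
for all histories ending in $Y$. This contradicts $\inf G=0$.

Thus $U_\pi(\mathbf x^H)>w(x)-a$ for all histories ending at a point $x\in Y\supset X_M$. Since $a$ is arbitrary and $U_\pi(\mathbf x^H)\le\sigma(\pi,x)$, Theorem 1.2 completes the proof. ∎

## 5. Proof of Corollary 1.5

By Theorem 1.4, every limit point has property (iii). By Section 4 and Lemma 2.4, for each fixed $k$,
$$\sup\{L_{t+k}-L_t:\ x_t^\varepsilon\in Y\}\to0\quad\text{as }\varepsilon\to0,\tag{5.1}$$
uniformly over initial states and consistent plans.

If $X$ is finite, $\ell$ takes finitely many values. Then (5.1) and (2.6) show by induction that $\mathbf x^\varepsilon$ has no losses when $\varepsilon$ is small. This proves the first assertion.

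Now assume (A1)–(A5). We claim that there is $\delta\in(0,1)$ with the following property: a finite program that begins and ends within $\delta$ of $\bar x$, and has total utility at least $-\delta$, stays within $\eta$ of $\bar x$.

Otherwise take counterexamples $\mathbf y^i$ for numbers $\delta_i\le2^{-i}$, $i\ge1$. Let the $\delta_i$ decrease fast enough. Then (A1) and (A5) allow us to append to $\mathbf y^i$ a step of utility at least $-2^{-i}$ leading to $y_0^{i+1}+e_i$, where $e_i\ge0$ and $\|e_i\|\le2^{-i-1}\eta$.

By (A4), some program follows these extended pieces in succession, earns at least as much at each step, and exceeds the $i$th piece by vectors between $0$ and $e_1+\dots+e_{i-1}$. It is good by (2.1), and its distance from $\bar x$ exceeds $\eta/2$ infinitely often. This contradicts (A3) and proves the claim.

Let $O\subset Y$ be a ball about $\bar x$, of radius at most $\delta$, on which $|w|\le\delta/3$. Put $N=N(O)$. For small $\varepsilon$, the supremum in (5.1) with $k=N$ is at most $\delta/3$. Hence $\mathbf x^\varepsilon$ enters $O$ by time $N$ and returns within $N$ steps after each visit. Between consecutive visits its total utility is at least $-\delta$. The claim gives the second assertion. ∎

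## 6. Proof of Theorem 1.6 and existence of consistent plans

The three models below are strongly connected graphs with $\mu=0$.

**1.** Let $X=\{0,1\}^2$, with transitions $(a,a')\to(a',a'')$. Let $v(x,y)=F(y)-F(x)$, where $F(a,a')=a'-a$. A program from $x=(0,0)$ has $J_T=a_T-a_{T-1}$, where $a_0=0$ and the other $a_T\in\{0,1\}$ are arbitrary. Hence $w(x)=0$ and
$$\sigma(\pi,x)=\sum_{T\ge1}\max\{\pi_T-\pi_{T+1},0\}=\operatorname{tv}(\pi)/2 .$$

**2.** Let $X$ consist of $o=(1,0)$ and $e=(0,1)$. Allow the transitions $o\to o$, $o\to e$ and $e\to o$, with utilities $0$, $-2$ and $1$. Assumptions (A1)–(A5) hold with $\bar x=o$. A trip to $e$ that begins $t$ periods from now costs $c_t=2\theta_t-\theta_{t+1}\ge0$. So $\sigma(\pi^\varepsilon,o)=0$.

With $g=1-\varphi$ we have $c_1-c_0=g(2\varepsilon)-3g(\varepsilon)$. If this were negative for all $\varepsilon\le\varepsilon_1$, then $g(2^{-j}\varepsilon_1)\ge3^{-j}g(\varepsilon_1)>0$ for all $j$. That is impossible, because $\varphi'(0)=0$ gives $g(s)=O(s^2)$. So $c_1\ge c_0$ for arbitrarily small $\varepsilon$.

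For such $\varepsilon$, consider the plan that moves from $o$ to $e$ exactly when $e$ has not yet occurred. A generation told to make the trip pays $c_0$ by complying and $c_1$ by refusing. A generation told to stay pays $0$ by complying and $c_0$ by leaving. The plan is therefore consistent. From $o$ it yields $-c_0\le-1$.

The same plan is consistent for every known horizon $T\ge3$, since then $c_0=c_1=1$.

**3.** Let $X=\{0,1\}$, $\Omega=X\times X$ and $v(x,y)=x-y$. Then $U_\pi(\mathbf x)=x_0-\sum_T\pi_Tx_T$ and $\sigma(\pi,0)=0$. For small $\varepsilon$ put $k=\lfloor s_0/\varepsilon\rfloor-1$. Since $p$ is nondecreasing on $[0,s_0]$, the belief $\pi=\pi^\varepsilon$ satisfies $\pi_1\le\dots\le\pi_{k+1}$.

Consider the plan that chooses $1$ until the history contains $k$ consecutive ones, and chooses $0$ afterwards. Before the run is complete, compliance costs at most $\pi_1+\dots+\pi_k$, while deviation costs $\pi_2+\dots+\pi_{k+1}$. Afterwards compliance costs nothing. The plan is therefore consistent. From the state $0$ it yields $\varphi(k\varepsilon)-1$, which tends to $\varphi(s_0)-1<0$. ∎

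*Existence of consistent plans (after [9]).* Let $v$ be continuous and the successor correspondence lower semicontinuous. Let $P_0$ be the set of all programs. Given a compact set $P_k$ containing a program from every state, put
$$\Phi_k(x)=\sup_{y:(x,y)\in\Omega}\ \min_{\mathbf y\in P_k,\ y_0=y}U_\pi(x,\mathbf y),\qquad P_{k+1}=\{\mathbf x:\ S\mathbf x\in P_k,\ U_\pi(\mathbf x)\ge\Phi_k(x_0)\}.$$
The function $\Phi_k$ is lower semicontinuous, so $P_{k+1}$ is compact. From each state it contains any program that maximizes $U_\pi$ subject to $S\mathbf x\in P_k$.

The sets $P_k$ decrease. Their intersection $P$ therefore contains a program from every state, and $SP\subset P$. By compactness, for every $\mathbf x\in P$ and every successor $y$ of $x_0$, some $\mathbf y\in P$ from $y$ has $U_\pi(x_0,\mathbf y)\le U_\pi(\mathbf x)$. Following a program in $P$, and switching to such a $\mathbf y$ after each deviation, defines a consistent plan. ∎
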